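\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\title{Sequenceability and Deal-Optimality:\\
A Short Proof Starting from the Last Pick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents can divide indivisible goods by picking them in turn, or by
trading them. Beynier, Bouveret, Lemaître, Maudet and Rey linked the two
methods for additive preferences with non-negative weights, ties
allowed: an allocation results from sincere picking if and only if no
cyclic exchange of single objects strictly benefits all its
participants. We give a short, self-contained proof that builds the
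picking sequence from its end. Each agent shows the worst object of her
share. A cycle of envy among these objects is an improving deal, and an
object that nobody envies can be picked last. For $n$ agents and $m$
objects, the same argument finds a sequence or a deal in time
$O(nm+m\log m)$.
\end{abstract}

\section{Introduction}

This paper concerns the division of indivisible objects among agents
with additive preferences. One way to proceed is to fix a sequence of
agents and let each of them, at her turn, take a favourite object among
those left. The allocations obtained like this are called
\emph{sequenceable}. Another way is to start from any allocation and let
groups of agents pass objects around a cycle, one object each, whenever
every participant strictly gains. The main theorem of
\citet[Proposition~4]{BBLMR18} says that the allocations where such
trading stops are exactly the sequenceable ones.

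Results of this kind go back to \citet{AS98} for one object per agent,
and to \citet{BK05} for larger shares under strict rankings. They are
usually proved in one of two ways. The first follows Gale's top trading
cycles \citep{SS74}. If nobody holds a favourite object, each agent
points to the holder of one, and a cycle of pointers is converted into
an improving exchange. Beynier et al.\ take this route, after
characterizing sequenceability through ``frustrating'' sub-allocations.
The shortest version we know is a two-sentence sketch by
\citet[footnote~1]{HSVX21}, for Pareto-optimal allocations under
lexicographic preferences. The second way uses an envy graph, as
\citet{ACMM04} do for one object per agent. With larger shares, the graph
has a vertex for each allocated object \citep{C16,ABLLM16}. A cycle may
then visit an agent several times, and a further argument is needed to
remove the repetitions \citep[see][Lemma~1]{C16}.

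We look for the \emph{last} pick, and observe that it can be found by
examining just one object per agent: the worst of her share. Among these
objects, a cycle of envy is an improving deal as it stands. This proves
the whole theorem with no auxiliary characterization, no conversion of
pointers into a deal, and no removal of repeated agents
(Section~\ref{sec:main}). The gain over the shortest form of the top
trading argument is modest, and we describe it precisely after the
proof. The proof also yields a sequencing algorithm with a better time
bound than that of Beynier et al.\ (Section~\ref{sec:algo}). The
sequenceability of Pareto-optimal allocations and of competitive
equilibria then follows in a few lines (Section~\ref{sec:cor}).

Two of our ingredients are classical. Ordering an acyclic graph by
repeatedly deleting a source is the method of \citet{Kahn62}, and giving
an object to an unenvied agent is the key step of \citet{LMMS04}. What we
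add is the restriction of the envy relation to the agents' worst
objects, which we have not seen used for this theorem.

\section{Model and Definitions}

We use the model of \citet{BBLMR18}. There are $n\geq 1$ agents and a set
$\mathcal O$ of $m$ objects. Agent $i$ gives a weight $w(i,x)\geq 0$ to
object $x$, and her utility for a set $X$ is
$u_i(X)=\sum_{x\in X}w(i,x)$. Weights may be equal. An \emph{allocation}
$\pi=\langle\pi_1,\dots,\pi_n\rangle$ is a partition of $\mathcal O$ into
$n$ possibly empty \emph{shares}. We write $h(x)$ for the \emph{holder}
of $x$, the agent whose share contains it.

\begin{definition}
A sequence of agents $\langle\sigma_1,\dots,\sigma_m\rangle$ is executed
as follows: at step $t$, agent $\sigma_t$ takes any remaining object of
maximum weight for her. An allocation is \emph{sequenceable} if it is the
outcome of some execution of some sequence.
\end{definition}

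In an execution with outcome $\pi$, each object is taken by its holder,
and the other objects available at that moment are those taken later.
So $\pi$ is sequenceable exactly when the objects can be listed as
$o_1,\dots,o_m$ with
\begin{equation}\label{eq:list}
  w(h(o_s),o_s)\ \geq\ w(h(o_s),o_t)\qquad\text{for all } s<t,
\end{equation}
the sequence being $\langle h(o_1),\dots,h(o_m)\rangle$. We call such a
list \emph{sincere}.

\begin{definition}
An \emph{improving deal} of $\pi$ consists of $K\geq2$ distinct agents
$i_1,\dots,i_K$ and objects $x_r\in\pi_{i_r}$ such that, with $x_0=x_K$,
\begin{equation}\label{eq:deal}
  w(i_r,x_{r-1})\ >\ w(i_r,x_r)\qquad\text{for } r=1,\dots,K.
\end{equation}
\end{definition}

Agent $i_r$ gives $x_r$ and receives $x_{r-1}$, so \eqref{eq:deal} says
that her utility strictly increases. Since $K\leq n$, having no improving
deal is the property that Beynier et al.\ call \emph{$>$-$n$-cycle
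optimality}.\footnote{Their definition also lets a participant pass on
nothing. The next participant would then not gain, since weights are
non-negative, so this adds no strictly improving deal. As in their
proof, the participants are distinct, and a strict gain is required of
the participants only.}

\section{Sequenceable allocations and cycle deals}
\label{sec:main}

\begin{prop}[\citealp{BBLMR18}, Proposition~4]\label{prop:main}
An allocation is sequenceable if and only if it has no improving deal.
\end{prop}

A small instance shows how the proof works.

\begin{example}
Rows are agents, columns are objects, and the boxes mark the allocation:
\[
\begin{pmatrix}
\boxed{9} & 5 & 6 & \boxed{4} & 1\\
8 & \boxed{7} & 2 & 5 & \boxed{3}\\
4 & 9 & \boxed{6} & 2 & 5
\end{pmatrix}
\]
Agents $1,2,3$ show their worst objects, namely $4,5,3$. Nobody prefers
object $5$ to the one she shows, so we reserve it for the last pick.
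Agent $2$ now shows object $2$, and this time object $4$ is unenvied.
Continuing, we remove the objects in the order $5,4,3,2,1$. The reverse
list is sincere and gives the sequence $\langle1,2,3,1,2\rangle$.

If $w(3,5)$ is raised to $7$, then all three objects shown at the start
are envied. They form an improving deal, in which agents $1,2,3$ receive
objects $3,4,5$ respectively.
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
($\Rightarrow$) Fix a sincere list. In any deal, the holder of the
earliest traded object receives a later one, so by \eqref{eq:list} she
does not gain.

($\Leftarrow$) We use induction on $m$, the case $m=0$ being trivial.
Each agent $j$ with a non-empty share shows an object $b_j\in\pi_j$ of
minimum weight for her. Among these agents, say that $j$ \emph{envies}
$i$ if $w(j,b_i)>w(j,b_j)$.

Some agent $i$ among them is unenvied. Otherwise, by moving repeatedly
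from an agent to one who envies her, we would close a cycle of distinct
agents, and the objects they show would satisfy \eqref{eq:deal}. Hence
\begin{equation}\label{eq:last}
  w(j,x)\ \geq\ w(j,b_j)\ \geq\ w(j,b_i)
  \qquad\text{whenever } x\in\pi_j .
\end{equation}
Deleting $b_i$ creates no improving deal, so by induction the other
objects have a sincere list. By \eqref{eq:last}, the list stays sincere
when $b_i$ is appended.
\end{proof}

The first implication is the usual argument for the efficiency of serial
dictatorships.\footnote{The printed proof of this implication in the 2018
preprint stops at the fact that a deal gives a Pareto improvement. This
alone does not exclude sequenceability, as Example~3 of that paper shows.
An unprinted passage of its source file gives a correct argument through
frustrating sub-allocations.} The difference from earlier proofs lies in
the second.

\paragraph{Comparison with the top trading argument}
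A pointer to a favourite object records only what an agent wants. What
she gives up is known only once the cycle is closed, and her gain must
then be deduced from the assumption that she holds no favourite object.
In our proof, what she gives up is fixed at the start, and each arc is
already one of the inequalities \eqref{eq:deal}. There is no deal to
construct or verify, and no agent ever compares two objects that both
belong to others. What we need in exchange is the line \eqref{eq:last}.
Both arguments use one induction and one search for a cycle, so the
simplification is one of structure. We do not claim to use fewer words
than the sketch of \citet{HSVX21}.

The part that the two arguments share reflects the statement itself.
Given a loopless directed graph on $\{1,\dots,n\}$, let agent $i$ hold
object $i$, and set $w(i,k)=1$ if $i\to k$ is an arc and $w(i,k)=0$
otherwise. Improving deals are then directed cycles, and sincere lists
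are orders in which all arcs point backwards. Thus
Proposition~\ref{prop:main} contains the theorem that a finite acyclic
graph has a topological order. Our proof adds to the textbook proof of
that special case only the choice of the objects $b_j$ and the first
inequality in \eqref{eq:last}.

\section{Finding a sequence or a deal}
\label{sec:algo}

\citet[Proposition~2]{BBLMR18} test sequenceability in time $O(nm^2)$, by
recomputing all favourite objects after each pick. In the proof above,
only one shown object changes at each step, which gives a better bound.

\begin{prop}
Given the weights and an allocation $\pi$, one can find either a sequence
generating $\pi$ or an improving deal of $\pi$ in time $O(nm+m\log m)$,
assuming that two weights are read and compared in constant time.
\end{prop}

\begin{algorithm}[ht]
\caption{Sequencing from the last pick}\label{algo}
sort each share by the weights of its holder\;
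each agent with a non-empty share shows a worst object of that share\;
$\sigma\gets\langle\rangle$\;
\While{some object remains}{
  \If{every agent showing an object is envied}{
    \Return a cycle of envy, with the objects shown on it\;}
  choose an unenvied agent $i$ showing an object, and prepend $i$ to
  $\sigma$\;
  delete $b_i$, and let $i$ show a worst remaining object of her share,
  if any\;
}
\Return $\sigma$\;
\end{algorithm}

\begin{proof}
We run Algorithm~\ref{algo}. A returned cycle satisfies \eqref{eq:deal}.
Each deleted object satisfies \eqref{eq:last} for all objects $x$ still
present. So if all objects are deleted, the reverse order of deletion is
a sincere list, and $\sigma$ generates $\pi$.

Sorting the shares takes time $O(n+m\log m)$. For each agent showing an
object, we store the number of agents who envy her. At most $\min(n,m)$
agents show an object, so these counters are initialized in time $O(nm)$.
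In each of the at most $m$ rounds, we find a zero counter in time $O(n)$.
Only the envy relations involving the chosen agent change, so the update
also takes time $O(n)$. If no counter is zero, we find a cycle by moving
to an envious agent at most $\min(n,m)$ times, at cost $O(n)$ per move.
\end{proof}

\section{Pareto-optimality and CEEI}
\label{sec:cor}

The results from which \citet{BBLMR18} derive their theorem, namely their
Propositions~1 and~3, now follow from it. Say that $\pi$ is
\emph{frustrating} on a non-empty set $S\subseteq\mathcal O$ if no object
of $S$ has maximum weight within $S$ for its holder.

\begin{corollary}
An allocation is sequenceable if and only if it is frustrating on no
non-empty set of objects.
\end{corollary}

\begin{proof}
In a sincere list, the earliest object of $S$ has maximum weight within
$S$ for its holder. If there is no sincere list,
Proposition~\ref{prop:main} gives an improving deal, and by
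\eqref{eq:deal} the allocation is frustrating on $\{x_1,\dots,x_K\}$.
\end{proof}

An allocation is \emph{Pareto-optimal} if no other allocation raises some
agent's utility without lowering anyone's. It is a \emph{competitive
equilibrium from equal incomes} (CEEI) if there are prices $p_x\in[0,1]$
such that each agent's share costs at most $1$ and maximizes her utility
among the sets costing at most $1$. For the second claim below, we use
the price argument of \citet[Proposition~10]{BBLMR18}.

\begin{corollary}
Pareto-optimal allocations and CEEI allocations are sequenceable.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:main}, it suffices to exclude an improving deal.
Such a deal benefits its participants and affects nobody else, which
contradicts Pareto-optimality. In a CEEI, each participant's new share
would cost more than $1$, hence more than her old share. This gives
$p_{x_0}>p_{x_1}>\dots>p_{x_K}=p_{x_0}$, which is impossible.
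\end{proof}

\section{Conclusion}

The equivalence between sequenceability and the absence of strictly
improving single-object cycle deals rests on one alternative: the agents'
worst objects contain either an improving deal or a valid last pick.
Applying it repeatedly proves the theorem and gives an algorithm that
certifies both answers. It would be interesting to know whether working
backwards also simplifies the characterizations for restricted classes
of sequences, such as the alternating ones studied by \citet{AWX15}.

\end{document}
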